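\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Coded Federated Learning: Matching Bounds for Privacy and Straggler Mitigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how fast coded federated learning can solve a linear regression problem with stragglers. Each of $N$ devices uploads one coded dataset under $\epsilon$-mutual information differential privacy, and afterwards misses each gradient iteration with probability $p$. For this model, Li, Xiao and Skoglund stated a mean squared error of $O(1/T)$ after $T$ iterations. We keep their encoder and messages, but use the received gradients to cancel the coding noise. For $d$ features, $o$ outputs and strong convexity $\lambda$, the normalized error becomes $\Theta(\rho^2)\,[p+(1-p)\Theta(\rho^2)]^T$, where $\rho^2=N(d+o)^2/((e^{2\epsilon}-1)\lambda^2)$. Our main result is that this expression is minimax optimal over all private encoders and all server algorithms, with absolute constants, for $N\ge3$, $\epsilon\le1$, $\lambda\gtrsim Nd/\epsilon$ and $1+(1-p)T\lesssim d/o$. We also prove that, for arbitrary fixed parameters with $0<p<1$, the minimax error has the exact order $T^{\lceil d/o\rceil}p^T$ as $T\to\infty$.
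\end{abstract}

\section{Introduction}
Much of the data used for machine learning is collected by devices whose owners do not wish to hand it over. Federated learning (FL) leaves the data in place and lets a server train a model from gradients computed by the devices \cite{mcmahan}.

Some devices, called stragglers, fail to answer in a given iteration. Gradient coding recovers their contribution from replicated data \cite{tandon}, but replication is hard to reconcile with privacy. Secret sharing can protect the replicas, at the price of exchanges between devices \cite{schlegel}. Another remedy is to reuse old gradients \cite{sag,mifa}, which gives rates that depend on the condition number.

In coded federated learning (CFL), each device instead sends the server a randomized summary of its data before training. The idea was introduced for linear regression in \cite{dhakal}, extended through kernel embeddings in \cite{prakash}, and given formal privacy guarantees in \cite{anand,sun}. The work closest to ours is adaptive coded federated learning (ACFL), by Li, Xiao and Skoglund \cite{acfl}. Its summaries are Gram matrices with Gaussian noise, and their leakage is measured by mutual information differential privacy (MI-DP) \cite{cuff}. The server mixes the coded gradient with the received gradients. The main theorem of \cite{acfl} states an $O(1/T)$ error for the mixing weight that minimizes an upper bound. This leaves open what the best encoder and server can achieve.

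Faster iterations are known in neighboring models. An approximate Gram matrix serves as a preconditioner in the iterative Hessian sketch \cite{pilanci} and in its recent private version \cite{lev}, both without stragglers. The stochastic Newton method of Kovalev, Mishchenko and Richt\'arik \cite{kovalev} tolerates missing devices, but uses exact local Hessians. Partial participation under Hessian similarity is treated in \cite{khaled,wang}, where the lower bounds of \cite{wang} concern zero-respecting algorithms. Lower bounds against arbitrary algorithms are known for matrix--vector queries \cite{simchowitz,braverman,derezinski}. They do not apply to CFL, because the server also holds summaries that the encoders may design as they please. We know of no earlier converse that covers all such encoders.

We settle the question with a method called residual-corrected coded federated learning (RCFL) and with matching converses. Our treatment differs from that of ACFL in two ways:
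\begin{enumerate}
\item RCFL uses a received gradient to measure and subtract the noise of that device. Mixing with a fixed weight leaves a bias (Remark~\ref{rem:bias}).
\item Optimality is proved against every encoder and every server, with no limit on message length or computation.
\end{enumerate}

The contributions are the following:
\begin{enumerate}
\item We bound the leakage of the ACFL encoder by a quantity logarithmic in the dimension, where the bound of \cite{acfl} is linear (Theorem~\ref{thm:privacy}).
\item We prove a geometric rate for RCFL that involves no bound on the gradients, the heterogeneity or the largest eigenvalue (Theorem~\ref{thm:learning}).
\item We show that the optimal contraction factor per iteration is $p+(1-p)\Theta(\rho^2)$ in the regime given in the abstract. No constant is lost on $p$, and no logarithm is lost anywhere (Theorem~\ref{thm:main}). This is our main theorem.
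\item At every privacy level, we replace $O(1/T)$ by the exact order $T^{\lceil d/o\rceil}p^T$ (Theorem~\ref{thm:long}).
\end{enumerate}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} describes RCFL. Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Problem Model}\label{sec:model}
We use the model of \cite{acfl}. Device $i\in\{1,\dots,N\}$ holds features $X^{(i)}\in\R^{m_i\times d}$ of full column rank, with $m_i>d$, and labels $Y^{(i)}\in\R^{m_i\times o}$. Put $A_i=X^{(i)\top}X^{(i)}$, $B_i=X^{(i)\top}Y^{(i)}$, $A=\sum_iA_i$ and $B=\sum_iB_i$. The target is
\[
W^*=\arg\min_W\sum_{i=1}^N\tfrac12\|X^{(i)}W-Y^{(i)}\|_F^2=A^{-1}B .
\]

A \emph{scheme} has two stages. First, device $i$ sends a message $M_i$, which may be any randomized function of its dataset. The devices and the server use independent randomness. Then, in iteration $t=1,\dots,T$, the server broadcasts a matrix $W_{t-1}$. Each device straggles with probability $p\in[0,1)$, independently of everything else, and otherwise returns
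\[
G_t^{(i)}=A_iW_{t-1}-B_i .
\]
Finally the server outputs $\hat W$. The broadcasts and the output are arbitrary measurable, possibly randomized, functions of what the server has seen. A scheme may depend on the sample sizes and on all parameters.

We write
\[
q=1-p,\qquad D=d+o,\qquad U(W)=\begin{bmatrix}W\\-I_o\end{bmatrix},\qquad U^*=U(W^*).
\]
The variable $L_T$ is binomial with parameters $T$ and $q$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and logarithms are natural.

\section{The Proposed Method}\label{sec:method}
\subsection{The first stage: before training}
The encoder is that of \cite{acfl}. Device $i$ uploads
\begin{equation}\label{eq:encoder}
H_X^{(i)}=A_i+N_1^{(i)},\qquad H_Y^{(i)}=B_i+N_2^{(i)},
\end{equation}
where $E_i=[N_1^{(i)},N_2^{(i)}]\in\R^{d\times D}$ has independent $\mathcal N(0,\sigma^2)$ entries. The server forms $\tilde H_X=\sum_iH_X^{(i)}$, which is almost surely invertible, and $\tilde H_Y=\sum_iH_Y^{(i)}$.

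\subsection{The second stage: training iterations}
The server keeps one residual per device, starting from $R_0^{(i)}=0$. Its model after iteration $t\ge0$ is
\begin{equation}\label{eq:update}
W_t=\tilde H_X^{-1}\Big(\tilde H_Y+\sum_{i=1}^NR_t^{(i)}\Big).
\end{equation}
If device $i$ straggles in iteration $t$, then $R_t^{(i)}=R_{t-1}^{(i)}$. Otherwise
\begin{equation}\label{eq:residual}
R_t^{(i)}=H_X^{(i)}W_{t-1}-H_Y^{(i)}-G_t^{(i)}=E_iU(W_{t-1}).
\end{equation}
The output $\hat W$ is the projection of $W_T$ onto the ball $\{\|W\|_F\le C\}$ of Assumption~\ref{as:two} below. Once all devices have answered, (\ref{eq:update}) is the stochastic Newton step of \cite{kovalev} with the coded matrices in place of the Hessians.

\begin{remark}
RCFL has the communication cost of ACFL and needs no step size. After one factorization of $\tilde H_X$, each solve costs $O(d^2o)$. A device may send $R_t^{(i)}-R_{t-1}^{(i)}$ instead of its gradient, which has the same size and carries the same information. The server then stores only sums, as in ACFL.
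\end{remark}

\section{Performance Analysis and the Optimal Trade-off}\label{sec:analysis}
We analyze privacy, then learning, and then the best trade-off between them. Two assumptions are used.

\begin{assumption}\label{as:one}
All entries of $X^{(i)}$ and $Y^{(i)}$ lie in $[-1,1]$.
\end{assumption}
\begin{assumption}\label{as:two}
$A\succeq\lambda I$ and $\|W^*\|_F\le C$, where $\lambda,C>0$.
\end{assumption}

\subsection{Privacy performance of RCFL}
\begin{definition}[$\epsilon$-MI-DP \cite{cuff,acfl}]
An encoder with input $Z=[X,Y]$ and output $M$ is $\epsilon$-MI-DP if $I(Z_{j,k};M\mid Z^{-j,k})\le\epsilon$ for every entry $(j,k)$ and every distribution of $Z$ on $[-1,1]^{m\times D}$. Here $Z^{-j,k}$ denotes the other entries.
\end{definition}

As in \cite{sun,acfl}, this requirement concerns the first stage only. The gradients are not protected.

\begin{theorem}[Privacy performance]\label{thm:privacy}
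Let $s=(2d+o+2)/\sigma^2$. The encoder (\ref{eq:encoder}) satisfies MI-DP at level $\frac12\min\{s,\log(1+11s)\}$. In particular, it is $\epsilon$-MI-DP when
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{33D}{e^{2\epsilon}-1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

\begin{remark}
The level obtained in \cite{acfl} is $\frac12(2d+o-1)\log(1+\sigma^{-2})$. The two bounds have the same order when $\sigma^2\ge D$. For fixed $\sigma$, ours is $O(\log D)$ instead of $\Theta(D)$.
\end{remark}

\subsection{Learning performance of RCFL}
The noise enters through
\[
\delta=\max\Big\{\Big\|\sum_iE_i\Big\|,\ \Big\|\sum_iE_i^\top E_i\Big\|^{1/2}\Big\}.
\]
The norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ \cite{davidson}. Applied to the sum of the $E_i$ and to their vertical stack, this gives
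\begin{equation}\label{eq:tail}
\Pr\big(\delta>\sigma\sqrt N(2\sqrt D+u)\big)\le2e^{-u^2/2},\qquad u\ge0 .
\end{equation}

Fix the noise, so that expectations in this subsection are over the stragglers. Define
\[
V_t^{(i)}=R_t^{(i)}-E_iU^*,\quad V_t=\sum_iV_t^{(i)},\quad s_t=\E\|V_t\|_F^2,\quad v_t=\sum_i\E\|V_t^{(i)}\|_F^2 .
\]
Since $AW^*=B$, equation (\ref{eq:update}) reads $W_t-W^*=\tilde H_X^{-1}V_t$.

\begin{lemma}\label{lem:moments}
Suppose $\delta<\lambda$ and put $\theta=\delta/(\lambda-\delta)$. Then
\begin{align*}
v_t&\le p\,v_{t-1}+q\theta^2s_{t-1},\\
s_t&\le(p+q\theta)^2s_{t-1}+pq\big(\theta\sqrt{s_{t-1}}+\sqrt{v_{t-1}}\big)^2 .
\end{align*}
\end{lemma}
\begin{proof}
We have $\|\tilde H_X^{-1}\|\le1/(\lambda-\delta)$. So the matrices $\Phi_i=N_1^{(i)}\tilde H_X^{-1}$ satisfy $\|\sum_i\Phi_i\|\le\theta$ and $\sum_i\|\Phi_iV\|_F^2\le\theta^2\|V\|_F^2$ for every $V$. Given the past, the $V_t^{(i)}$ are independent. By (\ref{eq:residual}), $V_t^{(i)}$ equals $\Phi_iV_{t-1}$ with probability $q$ and $V_{t-1}^{(i)}$ otherwise. The first inequality follows.

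The conditional mean of $V_t$ is $(pI+q\sum_i\Phi_i)V_{t-1}$, and its total conditional variance is $pq\sum_i\|\Phi_iV_{t-1}-V_{t-1}^{(i)}\|_F^2$. Taking expectations and applying Minkowski's inequality gives the second inequality.
\end{proof}

\begin{theorem}[Convergence of RCFL]\label{thm:learning}
Under Assumption~\ref{as:two}, fix any noise realization with $\delta<\lambda/3$ and put $\hat\rho=\delta/(\lambda-3\delta)$. For all $T\ge0$,
\[
\E\|W_T-W^*\|_F^2\le(C^2+o)\,\hat\rho^2\,(p+q\hat\rho^2)^T .
\]
In particular, RCFL converges geometrically to $W^*$ whenever $\delta<\lambda/4$.
\end{theorem}
\begin{proof}
Here $\theta<1/2$ and $\hat\rho=\theta/(1-2\theta)$. Put $x=p+q\hat\rho^2$ and $\Omega=\delta^2(C^2+o)/(1-2\theta)^2$. We claim that
\[
s_t\le\Omega x^t,\qquad v_t\le(1-2\theta)^2\Omega x^t .
\]
For $t=0$, both $s_0$ and $v_0$ are at most $\delta^2\|U^*\|_F^2\le\delta^2(C^2+o)$. If the claim holds at $t-1$, Lemma~\ref{lem:moments} gives
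\begin{align*}
v_t&\le[p(1-2\theta)^2+q\theta^2]\,\Omega x^{t-1}=(1-2\theta)^2\Omega x^t,\\
s_t&\le[(p+q\theta)^2+pq(1-\theta)^2]\,\Omega x^{t-1}=(p+q\theta^2)\,\Omega x^{t-1}\le\Omega x^t .
\end{align*}
The error is at most $s_T/(\lambda-\delta)^2$, and $(\lambda-\delta)(1-2\theta)=\lambda-3\delta$.
\end{proof}

For example, let $N=100$, $d=o=10$, $\lambda=3000$, $\sigma=1$ and $p=0.2$. By (\ref{eq:tail}), $\delta\le130$ with probability above $0.999$, and the contraction factor is then at most $0.202$.

\begin{remark}\label{rem:bias}
The proof in \cite{acfl} treats the coding noise as centered given the current iterate, although the iterate depends on that noise. Take $d=o=1$, a constant weight $\alpha>0$ as in \cite[Theorem~3]{acfl}, and total noises $N_1,N_2$. Given the noise, the mean ACFL iterate obeys
\[
\bar W_{t+1}=\bar W_t-\frac{(A+\alpha N_1)\bar W_t-(B+\alpha N_2)}{\lambda t}.
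\]
When $A+\alpha N_1>0$, it tends to $(B+\alpha N_2)/(A+\alpha N_1)$, which almost surely differs from $W^*$. By Jensen's inequality and Fatou's lemma, the mean squared error of that iteration does not tend to zero. We use no convergence result from \cite{acfl}.
\end{remark}

\subsection{The optimal trade-off}
Define the minimax error
\[
\mathcal R_T=\inf\,\sup\,\E\|\hat W-W^*\|_F^2 .
\]
The infimum is over all schemes with $\epsilon$-MI-DP encoders. The supremum is over all datasets, of any sample sizes, that satisfy Assumptions~\ref{as:one} and~\ref{as:two}. The expectation now covers all randomness.

\begin{theorem}[Optimal trade-off]\label{thm:main}
Let
\[
\rho^2=\frac{ND^2}{(e^{2\epsilon}-1)\lambda^2}.
\]
There are absolute constants $c,K>0$ such that the following hold for every $p\in[0,1)$.

(a) If $\rho\le c$ and $qT\le D$, then RCFL with (\ref{eq:sigma}) is $\epsilon$-MI-DP and, under Assumptions~\ref{as:one} and~\ref{as:two},
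\[
\E\|\hat W-W^*\|_F^2\le K(C^2+o)\,\rho^2\,(p+Kq\rho^2)^T .
\]

(b) Suppose that
\begin{equation}\label{eq:regime}
N\ge3,\qquad 0<\epsilon\le1,\qquad C^2\ge o,\qquad\lambda\ge KND/\epsilon,\qquad(1+qT)\,o\le D/K .
\end{equation}
Then
\[
c\,C^2\rho^2\,(p+cq\rho^2)^T\ \le\ \mathcal R_T\ \le\ 2K\,C^2\rho^2\,(p+Kq\rho^2)^T .
\]
\end{theorem}
\begin{proof}
Privacy follows from Theorem~\ref{thm:privacy}. Put $y=36\delta^2/\lambda^2$. If $y\le1$, Theorem~\ref{thm:learning} applies with $\hat\rho^2\le y$, and projection does not increase the error. If $y>1$, the squared error is at most $4C^2$. In both cases the error given the noise is at most $4(C^2+o)\,y(p+qy)^T$.

Integrating (\ref{eq:tail}) gives $\E y^{k+1}\le[a(1+k/D)]^{k+1}$ for all $k\ge0$, where $a$ is an absolute multiple of $\rho^2$. Hence
\[
\E\big[y(p+qy)^T\big]\le\sum_{k=0}^T\binom Tkq^kp^{T-k}[a(1+k/D)]^{k+1}.
\]
The terms with $k\le2D$ sum to at most $3a(p+3qa)^T$. Terms with $k>2D$ exist only if $T>2D$, which forces $p\ge1/2$. Since $\binom Tkq^k\le(eD/k)^k$, each such term is at most $2ak\,p^T(4ea)^k$. For small $c$ we have $4ea\le1/2$, so these terms sum to at most $4ap^T$. This proves (a).

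For $K\ge\max\{1,1/c\}$, the conditions (\ref{eq:regime}) imply those of (a), which gives the upper bound in (b). The lower bound is proved in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Under (\ref{eq:regime}), there are two extreme cases. If $Tq\rho^2\le p$, then $\mathcal R_T=\Theta(C^2\rho^2p^T)$, so privacy sets the prefactor and the stragglers set the rate. If $p=0$, then $\mathcal R_T=C^2[\Theta(\rho^2)]^{T+1}$, so privacy sets both. Throughout the regime, no encoder improves on Gaussian noise by more than constant factors in $\rho$.
\end{remark}

The last theorem removes all the conditions (\ref{eq:regime}). In exchange, its constant is not explicit.

\begin{theorem}[Exact order at every privacy level]\label{thm:long}
Let $n=\lceil d/o\rceil$. For all $N,d,o\ge1$ and all finite $\lambda,C,\epsilon>0$, there is $c_*>0$, independent of $T$ and $p$, such that
\[
c_*\Pr(L_T\le n)\le\mathcal R_T\le NC^2\Pr(L_T\le n).
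\]
Hence $\mathcal R_T=\Theta(T^{\lceil d/o\rceil}p^T)$ as $T\to\infty$, for every fixed $p\in(0,1)$.
\end{theorem}
\begin{proof}
The upper bound is elementary interpolation. Let the server broadcast independent standard Gaussian matrices. If device $i$ answers $n+1$ of them, their differences have $no\ge d$ columns, which almost surely span $\R^d$. The answers then determine $A_i$ and $B_i$. The server outputs $W^*$ if this happens for all devices, and $0$ otherwise. A union bound gives the claim. The lower bound is proved in Appendix~\ref{app:long}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Cancelling the coding noise gives CFL the contraction factor $p+(1-p)\Theta(\rho^2)$, and under (\ref{eq:regime}) no private encoder or server does better. For arbitrary fixed parameters, the optimal error has order $T^{\lceil d/o\rceil}p^T$.

We have not determined the sharp dependence on $\epsilon$, $N$ and $\lambda$ outside (\ref{eq:regime}). Also, the interpolation argument shows that exact gradients can eventually disclose $A_i$ and $B_i$. Protecting both stages is therefore a different problem, which this article does not address.

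\appendices
\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
Condition on all entries but one, and call that entry $z$. The upload is $\phi(z)$ plus white Gaussian noise, for a curve $\phi$ on $[-1,1]$. If $z$ is feature $k$ of the sample $(x,y)$, then $\phi'(z)=(e_kx^\top+xe_k^\top,\ e_ky^\top)$, whose squared norm is at most $2(d-1)+4+o$. If $z$ is a label, the squared norm is at most $d$. So $\phi$ is $\sigma\sqrt s$-Lipschitz.

Cut $[-1,1]$ into $b$ equal intervals. The index of the interval containing $z$ has entropy at most $\log b$. Given the index, the mutual information is at most the mean divergence of the output law at $z$ from the output law at the midpoint. That divergence is at most $s/(2b^2)$. The leakage is thus at most $\log b+s/(2b^2)$.

The choice $b=1$ gives $s/2$, which is at most $\frac12\log(1+11s)$ when $s\le1$. When $s>1$, the choice $b=\lceil\sqrt s\rceil\le2\sqrt s$ gives $\frac12\log(4es)\le\frac12\log(1+11s)$. Finally, $2d+o+2\le3D$ yields (\ref{eq:sigma}). \qed

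\section{Standard Facts Used in the Converses}\label{app:facts}
Let $S_i=[X^{(i)},Y^{(i)}]^\top[X^{(i)},Y^{(i)}]$. The gradient of device $i$ at $W$ consists of the first $d$ rows of $S_iU(W)$. We identify $\R^d$ with the first $d$ coordinates of $\R^D$, and write $P_F^\perp$ for the projector onto $F^\perp$. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $2$ on the diagonal and $1$ above it.

\emph{Fact 1.} Let a GOE matrix $G$ be observed through products with vectors, each chosen from earlier products and independent randomness. Let $F$ be the span of the vectors so far, and let the unit vector $v\perp F$ be chosen next. Given the past, the component of $Gv$ in $F$ is known, and $P_F^\perp Gv\sim\mathcal N(0,P_F^\perp+vv^\top)$. This follows by induction from orthogonal invariance; see \cite{simchowitz}.

\emph{Fact 2.} Suppose the input of an $\epsilon$-MI-DP encoder has $\ell$ independent random entries $Z_1,\dots,Z_\ell$, and its other entries are fixed. Then $I(Z;M)\le\ell\epsilon$. This follows from the chain rule, because independence gives
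\[
I(Z_a;M\mid Z_{<a})\le I(Z_a;M,Z_{>a}\mid Z_{<a})=I(Z_a;M\mid Z^{-a}).
\]

\emph{Fact 3.} Put $D_2=D(D+1)/2$. If $Z$ is uniform on $[-1,1]^{(D+1)\times D}$, then the $D_2$ upper triangular entries of $Z^\top Z$ have joint density at most $e^{O(D^2)}D^{-D_2/2}$.

Indeed, the law of $Z$ is at most $(\pi e/2)^{D_2}$ times the standard Gaussian law. Under the latter, $S=Z^\top Z$ has the Wishart density
\[
\frac{e^{-\operatorname{tr}(S)/2}}{2^{D_2}\pi^{D(D-1)/4}\prod_{j=1}^D\Gamma(\frac{j+1}2)}
\]
on positive definite matrices. By Stirling's formula, the logarithm of the product is $\frac{D_2}2\log D+O(D^2)$.

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:main}
A private message may describe $S_jv$ very accurately for some directions $v$. We give such products to the server for free until none is left, and show that few are needed. This step adapts the presampling and density-restoring ideas of \cite{unruh,coretti,goos} from bit queries to matrix--vector products. We then follow the remaining uncertainty backwards through the straggler pattern.

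The absolute constants are chosen in the order $K_1,K_2,\kappa,\eta,c_1,c_2,K$.

\subsection{The random instance}
Put $m=(D+1)\lceil1/\epsilon\rceil$, so that $D/\epsilon\le m\le4D/\epsilon$, and put $r^2=mD/\lambda^2$. Let $Z$ be uniform on $[-1,1]^{m\times D}$. By the covariance bound for independent sub-Gaussian rows \cite[Theorem~4.6.1]{vershynin}, there is an absolute $K_1\ge1$ such that
\begin{equation}\label{eq:trunc}
\big\|Z^\top Z-\tfrac m3I\big\|\le K_1\sqrt{mD}
\end{equation}
with probability at least $1/2$. Devices $1,\dots,N-1$ receive independent copies of $Z$ conditioned on (\ref{eq:trunc}).

Independently, let $\Theta\in\R^{d\times o}$ have independent uniform entries in $\{\pm C/(2\sqrt{do})\}$. The features of device $N$ are $\ell$ stacked copies of $\sqrt{\lambda/\ell}\,I_d$, and its labels are $X^{(N)}\Theta$. We take $\ell\ge2$ large enough for Assumption~\ref{as:one}. Thus $A_N=\lambda I$ and $B_N=\lambda\Theta$.

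Let $\eta=\kappa/(4K_1)$, where $\kappa\in(0,1)$ is fixed in Lemma~\ref{lem:exhaust}. For large $K$, (\ref{eq:regime}) gives $N(m/3+K_1\sqrt{mD})\le\eta\lambda$. Therefore
\begin{equation}\label{eq:near}
A\succeq\lambda I,\qquad\|\lambda A^{-1}-I\|\le\eta\le\tfrac14,\qquad NK_1r\le\eta .
\end{equation}
Also $\|B\|_F\le\lambda C/2+\eta\lambda\sqrt o\le\lambda C$, so Assumption~\ref{as:two} holds. It suffices to bound the mean error of an arbitrary scheme on this instance.

Let $\nu$ be the law of $\frac m3I+\sqrt m\,G$, where $G$ is a GOE matrix.

\begin{lemma}\label{lem:flag}
There is an absolute $K_2$ with the following property. For each $j<N$, there are a probability measure $\mu_j$ and an event of probability at least $1/2$, determined by $(S_j,M_j)$, given which the law of $(S_j,M_j)$ is at most $e^{K_2D^2}\,\nu\otimes\mu_j$.
\end{lemma}
\begin{proof}
First omit the conditioning on (\ref{eq:trunc}). Let $P$ be the resulting law of $(S_j,M_j)$, with marginals $P_S$ and $\mu_j$. The matrix $S_j$ is a sum of $\lceil1/\epsilon\rceil$ independent matrices of the kind in Fact~3. The entropy power inequality \cite{cover} therefore gives $h(S_j)\ge\frac{D_2}2\log m-O(D^2)$. Since $\E\|S_j-\frac m3I\|_F^2\le mD^2$,
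\[
\KL(P_S\|\nu)=-h(S_j)+\frac{D_2}2\log(2\pi m)+\frac D2\log2+\frac{\E\|S_j-\frac m3I\|_F^2}{4m}=O(D^2).
\]
Fact~2 gives $I(S_j;M_j)\le mD\epsilon\le4D^2$. Adding the two bounds yields $\KL(P\|\nu\otimes\mu_j)=O(D^2)$.

Let $P'$ be $P$ conditioned on (\ref{eq:trunc}), and put $b=\KL(P'\|\nu\otimes\mu_j)$. Splitting the divergence of $P$ over this event and its complement shows that
\[
b\le2\,\KL(P\|\nu\otimes\mu_j)+2\log2=O(D^2).
\]
The density $f=dP'/d(\nu\otimes\mu_j)$ satisfies $\E_{P'}(\log f)^+\le b+1$, since $x\log x\ge-1$. By Markov's inequality, the event $\{\log f\le2(b+1)\}$ has the required properties.
\end{proof}

Call device $j$ \emph{flagged} when this event occurs. Call it \emph{hidden} if it is flagged and answers at most $4qT$ times. Until the final averaging, we condition on the flags, the straggler pattern and the randomness of the server. The pairs $(S_j,M_j)$, $j<N$, and $(\Theta,M_N)$ remain independent.

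\subsection{Revealing the predictable directions}
We build a history $\mathcal H_t$ that includes everything the server knows after iteration $t$. It starts with all messages, with $\Theta$, and with $S_j$ for every device that is not hidden. For each hidden $j$, it records a subspace $F$, initially $\{0\}$, and the action of $S_j$ on $F$. When $j$ answers in iteration $t$, we add the columns of $U(W_{t-1})$ to $F$.

Let $\bar S_j$ be the current conditional mean of $S_j$. A \emph{witness} for $j$ is a unit vector $v\perp F$, together with an orthogonal projector $Q$ onto a subspace of $F^\perp$ of dimension at least $D/2$, such that the current conditional law satisfies
\begin{equation}\label{eq:witness}
\E\|Q(S_j-\bar S_j)v\|^2<\kappa^2mD .
\end{equation}
At time $0$, and after each answer of $j$, we repeat the following \emph{free step} while a witness exists: choose a witness, reveal $S_jv$, and add $v$ to $F$. Device $j$ gets at most $J=\lfloor D/16\rfloor$ free steps in total, and is \emph{exhausted} once it has used them all. The history $\mathcal H_t$ and the subspace $F_{j,t}$ are recorded after the free steps of time $t$.

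These rules can be made measurable. Fix versions of the conditional laws supported on (\ref{eq:trunc}). Condition (\ref{eq:witness}) is then open in $(v,Q)$, so we may take the first witness in a countable dense family.

Every observation is a function of the past and of a single $S_j$. By induction, the hidden $S_j$ remain conditionally independent, and observing one does not change the law of another. The construction therefore has the following properties.
\begin{enumerate}
\item[(P1)] $F_{j,0}$ is a function of $(S_j,M_j)$. If $j$ answers at time $t$, then $F_{j,t}$ is a function of $\mathcal H_{t-1}$ and $S_j$. Otherwise $F_{j,t}=F_{j,t-1}$.
\item[(P2)] A hidden device that is not exhausted at time $t$ has no witness given $\mathcal H_t$.
\item[(P3)] For $K\ge64$, we have $\dim F_{j,t}\le4qTo+J\le D/8$ and $o\le D/8$. Hence $\dim(F_{j,t}^\perp\cap\R^d)\ge3D/4$.
\end{enumerate}

\begin{lemma}\label{lem:exhaust}
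For a small enough absolute $\kappa$, each hidden device is exhausted with probability at most $\pi_0=2e^{-J/8}$.
\end{lemma}
\begin{proof}
Call a free step of $j$ a \emph{hit} if $\|Q(S_j-\bar S_j)v\|\le2\kappa\sqrt{mD}$, with $\bar S_j$ computed just before the step. By (\ref{eq:witness}), each free step is a hit with conditional probability at least $3/4$. Apply the Azuma--Hoeffding inequality, counting steps that never occur as hits. It shows that $J$ steps occur with fewer than $J/2$ hits with probability at most $e^{-J/8}$.

Now run the same rules, including the same functions $\bar S_j$ of the history, with $(S_j,M_j)$ drawn from $\nu\otimes\mu_j$. By Fact~1, $QS_jv$ is then conditionally Gaussian on a space of dimension $k\ge D/2$, with covariance at least $mI$ there. A ball of radius $R$ in $\R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. So, if $8e\kappa^2\le1$, a hit has conditional probability at most $(8e\kappa^2)^{D/4}$. By a union bound over sets of steps, at least $J/2$ hits occur with probability at most $2^J(8e\kappa^2)^{DJ/8}$.

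By Lemma~\ref{lem:flag}, the true probability of this event is at most $e^{K_2D^2}2^J(8e\kappa^2)^{DJ/8}$. Since $J\ge D/32$, this is at most $e^{-J/8}$ for a small absolute $\kappa$.
\end{proof}

\subsection{One step of the recursion}
For hidden $j$, put
\[
\Delta_{j,t}=\|P_{F_{j,t}}^\perp U^*\|_F^2 .
\]
This measures the part of the solution on which $S_j$ has not been evaluated. The truncation in the next lemma makes the cost of exhaustion proportional to the quantity being bounded.

\begin{lemma}\label{lem:step}
There is an absolute $c_1\in(0,1)$ with the following property. Fix $t$, a set $\mathcal I$ of hidden devices, and numbers $a_j\ge0$. Let $Q$ be an orthogonal projector of rank at least $3D/4$ in $\R^d$, and let $\Xi\in\R^{d\times o}$. Suppose that both are functions of $\mathcal H_t$ and $(S_j)_{j\notin\mathcal I}$. Then
\[
\E\min\Big\{\|Q(\Xi-W^*)\|_F^2,\ r^2\sum_{j\in\mathcal I}a_j\Big\}\ge c_1r^2\sum_{j\in\mathcal I}\big(\E\min\{\Delta_{j,t},a_j\}-\pi_0a_j\big).
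\]
\end{lemma}
\begin{proof}
Let $\mathcal J$ consist of the devices in $\mathcal I$ that are not exhausted at time $t$. This set is determined by $\mathcal H_t$. Write $\E'$, or a bar, for expectation given $\mathcal H_t$ and $(S_j)_{j\notin\mathcal J}$. Put
\[
W^\circ=\bar A^{-1}\bar B,\qquad U_j=P_{F_{j,t}}^\perp U(W^\circ),\qquad\Lambda=mD\sum_{j\in\mathcal J}\|U_j\|_F^2,\qquad\zeta=AW^\circ-B .
\]
Then $W^\circ-W^*=A^{-1}\zeta$. Since $\bar AW^\circ=\bar B$ and $S_j-\bar S_j$ vanishes on $F_{j,t}$, we have $\zeta=\sum_{j\in\mathcal J}\zeta_j$, where $\zeta_j$ consists of the first $d$ rows of $(S_j-\bar S_j)U_j$.

The $\zeta_j$ are conditionally independent and centered. By (\ref{eq:trunc}), $\|\zeta_j\|_F^2\le4K_1^2mD\|U_j\|_F^2$. Expanding the second and fourth moments gives
\begin{equation}\label{eq:uppermom}
\E'\|\zeta\|_F^2\le4K_1^2\Lambda,\qquad\E'\|\zeta\|_F^4\le3(4K_1^2\Lambda)^2 .
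\end{equation}
By (P3), the range of $Q$ meets $F_{j,t}^\perp$ in dimension at least $D/2$. Apply (P2) to the projector onto this intersection and to each nonzero column of $U_j$, normalized. Summing over columns and devices gives
\begin{equation}\label{eq:lowermom}
\E'\|Q\zeta\|_F^2\ge\kappa^2\Lambda .
\end{equation}

Let $\omega=\lambda Q(\Xi-W^*)=\Upsilon+Q(\lambda A^{-1})\zeta$, where $\Upsilon=\lambda Q(\Xi-W^\circ)$ is conditionally constant. By (\ref{eq:near}), (\ref{eq:uppermom}), (\ref{eq:lowermom}) and $2\eta K_1=\kappa/2$,
\begin{align*}
(\E'\|\omega\|_F^2)^{1/2}&\ge\sqrt{\|\Upsilon\|_F^2+\kappa^2\Lambda}-2\eta K_1\sqrt\Lambda\ge\tfrac12\sqrt{\|\Upsilon\|_F^2+\kappa^2\Lambda},\\
(\E'\|\omega\|_F^4)^{1/4}&\le\|\Upsilon\|_F+3K_1\sqrt\Lambda .
\end{align*}
The Paley--Zygmund inequality now shows that $\|\omega\|_F^2\ge\kappa^2\Lambda/8$ with conditional probability at least an absolute constant $c_0>0$. (This is trivial if $\Lambda=0$.)

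On the other hand, $\Delta_{j,t}\le2\|U_j\|_F^2+2\|\zeta\|_F^2/\lambda^2$. With (\ref{eq:near}) and (\ref{eq:uppermom}), this gives
\[
r^2\sum_{j\in\mathcal J}\E'\Delta_{j,t}\le(2+8NK_1^2r^2)\frac{\Lambda}{\lambda^2}\le\frac{3\Lambda}{\lambda^2}.
\]
So the conditional mean of the minimum in the lemma is at least
\[
c_0\min\Big\{\frac{\kappa^2r^2}{24}\sum_{j\in\mathcal J}\E'\Delta_{j,t},\ r^2\sum_{j\in\mathcal I}a_j\Big\}\ge\frac{c_0\kappa^2}{24}\,r^2\sum_{j\in\mathcal J}\E'\min\{\Delta_{j,t},a_j\}.
\]
Take expectations. By Lemma~\ref{lem:exhaust}, the event $j\notin\mathcal J$ removes at most $\pi_0a_j$ from the $j$th term. The lemma follows with $c_1=c_0\kappa^2/24$.
\end{proof}

\subsection{Following the straggler pattern}
We first show that every hidden $i$ satisfies
\begin{equation}\label{eq:base}
\E\min\{\Delta_{i,0},C^2\}\ge C^2/16 .
\end{equation}
Let $Q$ project onto $F_{i,0}^\perp\cap\R^d$. Then $\|QW^*\|_F^2\le\min\{\Delta_{i,0},C^2\}$. By (P1), $\Theta$ is independent of $Q$, $A$ and $\sum_{j<N}B_j$ jointly. Averaging $\|QW^*\|_F^2$ over $\Theta$ alone gives at least $\frac{C^2}{4d}\|\lambda QA^{-1}\|_F^2$. By (P3) and (\ref{eq:near}), this is at least $\frac{C^2}4(\frac34)^3$, which proves (\ref{eq:base}).

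For hidden $i$, define counts $n_k(i,t)$ as follows. If $i$ never answers in iterations $1,\dots,t$, put $n_0(i,t)=1$ and $n_k(i,t)=0$ for $k\ge1$. Otherwise let $\tau\le t$ be its last answer, and put
\[
n_0(i,t)=0,\qquad n_k(i,t)=\sum_{j\ne i,\ j\text{ hidden}}n_{k-1}(j,\tau-1).
\]
Let $a_k(i,t)=C^2r^{2k}n_k(i,t)$ and $c_2=\min\{c_1/2,1/16\}$. Consider integers $0\le k\le2qT$. By (\ref{eq:regime}), $k+1\le2D/K$ and $D\ge K$. As $\pi_0\le2e^{-D/256}$, a large $K$ ensures $\pi_0\le c_2^{k+1}/2$. We claim that
\begin{equation}\label{eq:induct}
\E\min\{\Delta_{i,t},a_k(i,t)\}\ge c_2^{k+1}a_k(i,t).
\end{equation}

For $k=0$, this follows from (\ref{eq:base}) and (P1). For $k\ge1$, we may assume that $i$ has a last answer $\tau\le t$. Let $Q$ project onto $F_{i,\tau}^\perp\cap\R^d$, so that $\Delta_{i,t}\ge\|QW^*\|_F^2$. By (P1) and (P3), Lemma~\ref{lem:step} applies at time $\tau-1$, with $\Xi=0$, with $\mathcal I$ the hidden devices other than $i$, and with $a_j=a_{k-1}(j,\tau-1)$. By induction, the left side of (\ref{eq:induct}) is at least $c_1(c_2^k-\pi_0)a_k(i,t)$. This proves the claim.

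Apply Lemma~\ref{lem:step} once more, at time $T$, with all hidden devices, $Q=I_d$, $\Xi=\hat W$ and $a_j=a_k(j,T)$. We obtain
\begin{equation}\label{eq:fixedpattern}
\E\|\hat W-W^*\|_F^2\ge c_2^{k+2}C^2r^{2k+2}\sum_{i\text{ hidden}}n_k(i,T).
\end{equation}

It remains to average over the flags and the straggler pattern. Take a sequence $(i_0,\dots,i_k)$ in $\{1,\dots,N-1\}$ whose consecutive terms differ. There are $(N-1)(N-2)^k\ge(N/3)^{k+1}$ such sequences. Scan the iterations from $T$ down to $1$, with a pointer that starts at $i_0$. In each iteration, inspect only the device under the pointer, and advance the pointer if that device answers. An attempt to advance past $i_k$ is a failure. The sum in (\ref{eq:fixedpattern}) counts the sequences of hidden devices whose scan ends at $i_k$ without failure.

A given scan ends in this way with probability $\Pr(L_T=k)$. Condition on the inspected outcomes. Each device in the sequence has at most $k\le2qT$ inspected answers. By Markov's inequality, it has at most $2qT$ other answers with probability at least $1/2$. It is also flagged with probability at least $1/2$. These events are independent, so all devices in the sequence are hidden with probability at least $4^{-k-1}$. With $x=c_2Nr^2/24\le1$, we conclude that
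\[
\mathcal R_T\ge c_2C^2(2x)^{k+1}\Pr(L_T=k),\qquad0\le k\le2qT .
\]
Multiplying by $2^{-k-1}$ and summing over $k$ gives
\[
\mathcal R_T\ge c_2C^2x\,\E\big[x^{L_T}\mathbf 1\{L_T\le2qT\}\big]\ge\tfrac12c_2C^2x\,(p+qx)^T .
\]
The last step holds because $\Pr(L_T\le2qT)\ge1/2$ and $x^k$ is nonincreasing in $k$. Since $Nr^2\ge ND^2/(\epsilon\lambda^2)\ge\rho^2$, the proof is complete. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:long}}\label{app:long}
In this appendix, $c$ and $K$ denote positive constants that depend only on $N,d,o,\lambda,C$ and may change from line to line.

Give the devices fixed rows, with full feature rank on each device, whose total Gram matrix is $\operatorname{diag}(A_0,I_o)$ with $A_0\succeq\lambda I$. Give device $1$ another $D+1$ rows with independent uniform entries in $[-a,a]$. Choose $a\le1$ so small that $\|B\|_F\le\lambda C$. Both assumptions then hold. The law $P$ of $S=\sum_iS_i$ is supported on a compact set $\mathcal K$ of positive definite matrices. By Fact~3 it has a bounded density, so $P\le KP_0$, where $P_0$ is the GOE law.

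Consider any deterministic algorithm that sees no message and makes $n$ adaptive queries $W^1,\dots,W^n$ to the map $W\mapsto AW-B$. We claim that its output satisfies
\begin{equation}\label{eq:smallball}
P(\|\hat W-W^*\|_F\le u)\le Ku^{1/D},\qquad0<u<1 .
\end{equation}

Orthonormalize the columns of $U(W^1),\dots,U(W^n)$ in order. There are at most $no\le D-1$ of them. Complete the result, by a fixed rule, to an orthonormal basis $v_1,\dots,v_{D-1},w$. Each $v_k$ is a function of $Sv_1,\dots,Sv_{k-1}$, and $w$ is a function of the answers. We show that $w^\top U^*$ is rarely small, and then that the unexplored direction $w$ prevents an accurate output.

For $k\le D-1$, choose a unit vector $y_k$ orthogonal to $e_D,Sv_1,\dots,Sv_{k-1}$, as a function of these vectors. Let $F=\operatorname{span}(v_1,\dots,v_{k-1})$. Since $Sy_k\perp F$, we have $y_k^\top Sy_k\le\|P_F^\perp y_k\|\,\|S\|$. Thus $\|P_F^\perp y_k\|\ge c$ whenever $S\in\mathcal K$. By Fact~1,
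\[
P_0\big(S\in\mathcal K,\ |y_k^\top Sv_k|<\xi\big)\le K\xi .
\]
So, outside a subset of $\mathcal K$ of $P_0$-measure $K\xi$,
\[
\det(S)\,|w^\top S^{-1}e_D|=\big|\det[e_D,Sv_1,\dots,Sv_{D-1}]\big|\ge\xi^{D-1}.
\]
Write $S^{-1}e_D=(z_1,z_2)\in\R^d\times\R^o$. Then $Az_1+Bz_2=0$, so $S^{-1}e_D=-U^*z_2$. Both $\det S$ and $z_2$ are bounded on $\mathcal K$. Outside the same subset, it follows that
\begin{equation}\label{eq:transverse}
\|w^\top U^*\|\ge c\,\xi^{D-1}.
\end{equation}

Write $w=(w_1,w_2)$. We have $w_1\ne0$, because $w^\top U(W^1)=0$. The matrix $\Psi=w_1w^\top/\|w_1\|$ has Frobenius norm one and a symmetric left $d\times d$ block, and it annihilates every $U(W^s)$. Adding a multiple of $\Psi$ to $[A,B]$ therefore changes no answer. Under $P_0$, the answers are adaptive linear measurements of the Gaussian vector $[A,B]$. Given the answers and the line $[A,B]+\R\Psi$, the position on that line is Gaussian with variance at least $1$.

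Take two points $[A,B]$ and $[A',B']=[A,B]+b\Psi$ on the line. Suppose that both arise from $\mathcal K$, satisfy (\ref{eq:transverse}), and have solutions within distance $u$ of $\hat W$. The identity
\[
A'(W^*-A'^{-1}B')=b\,\Psi U^*
\]
gives $|b|\le Ku\,\xi^{1-D}$. Such points thus have conditional probability at most $Ku\,\xi^{1-D}$. Since $P\le KP_0$, the left side of (\ref{eq:smallball}) is at most $K(\xi+u\,\xi^{1-D})$. Taking $\xi=u^{1/D}$ proves (\ref{eq:smallball}).

Now take any scheme and any straggler pattern in which device $1$ answers at most $n$ times. Fix the randomness of the server and of the other devices, whose data are constants. For each value of $M_1$, the server is an algorithm of the above kind, after padding to $n$ queries. If $M_1$ were independent of $S$, the event $\|\hat W-W^*\|_F\le u$ would have probability at most $Ku^{1/D}$. By Fact~2, $I(S;M_1)\le D(D+1)\epsilon$. Data processing for the indicator of this event gives, whenever $Ku^{1/D}<1$,
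\[
\Pr(\|\hat W-W^*\|_F\le u)\le\frac{D(D+1)\epsilon+\log2}{\log\big(1/(Ku^{1/D})\big)}.
\]
Choose $u$ so that the right side is at most $1/2$. This choice does not depend on the scheme, the pattern, $T$ or $p$. The mean squared error is then at least $u^2/2$ on a set of patterns of probability $\Pr(L_T\le n)$. The theorem follows with $c_*=u^2/2$. \qed

\end{document}
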